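# Breaking the "Vicious Cycle": Asymptotically Optimal Rosters Under Self-Reinforcing Absenteeism

Claude

*Autonomous unpublished manuscript*

When a nurse's attendance depends on the workload she anticipates, and her workload depends on the attendance of her colleagues, one roster can support both adequate coverage and a collapse. We study the least wage cost of meeting coverage targets in every equilibrium. We assume that attendance responds to total anticipated workload, that it never falls below some $q>0$, and that the work done by the nurses present does not fall when more of them attend. We show that an explicit linear program over measures bounds the cost of every roster, whatever its shift patterns, skill mix and use of float nurses. When requirements are constant over time, staggered shifts attain this bound as the number of start times and the horizon grow. The same limit holds for large units with individual nurses who attend independently. In this limit, eliminating bad equilibria multiplies cost by at most $\ln(1/q)/(1-q)$. This factor is tight, while conventional block shifts can require a factor approaching $1/q$. Mixing shift lengths can improve on the Maxwell threshold for identical shifts by an unbounded factor.

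## 1. Introduction and Literature Review

Hospitals fix their nursing rosters weeks in advance, often under mandated nurse-to-patient ratios. When a scheduled nurse stays home and cannot be replaced, her patients are divided among those who came. Heavy workload is itself associated with absence (Rauhala et al. (2007)), and the nursing literature describes the result as a "vicious cycle" (Unruh et al. (2007)).

Green, Savin and Savva (2011) brought this concern into staffing theory. They found that nurses in an emergency department were absent more often when fewer colleagues were scheduled, and showed in their "nursevendor" model that ignoring this effect leads to understaffing. The cycle motivates their study, but their model does not contain it: nurses respond to the number *scheduled*, and every shortfall is filled. They close by warning that replacements are not always available. Later work treats heterogeneous absence rates (Wang and Gupta (2014)) and float pools under distributional ambiguity (Ryu and Jiang (2019)), again without letting one nurse's attendance respond to another's. Feedback through service speed, rather than attendance, is known to make service systems bistable (Dong et al. (2015)).

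Once nurses anticipate each other's absences, a roster that looks adequate may also have an equilibrium with very poor coverage. One remedy is to hire until that equilibrium disappears. The department studied by Green et al. suggests another. Its evening shift overlaps the day and night shifts, so the roster determines who shares work with whom. We ask how cheaply the cycle can be eliminated when this entire structure may be chosen.

Two literatures supply relevant ideas. The first studies how coordination spreads through a given network (Ellison (1993), Morris (2000)). For identical agents with random utility, Pęski (2021) shows that suitable lattices select the outcome that maximizes a potential, and that every sufficiently fine network has an equilibrium near it. Coding theory knows the same phenomenon as saturation to the equal-area, or Maxwell, threshold under spatial coupling (Kudekar et al. (2011), Yedla et al. (2014)). Irregular designs are also a standard tool there (Luby et al. (2001)). The second literature removes bad equilibria through discriminatory payments (Segal (2003), Winter (2004)) or private information (Morris et al. (2024), Farhadi and Chli (2026)), taking the pattern of interaction as given.

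We borrow the use of a potential from this work, and our proof that staggered rosters succeed adapts the traveling-front arguments of Yedla et al. and Pęski. What is new, to our knowledge, is the solution of the design problem in which the interaction structure, the staffing levels and the individual workloads are all chosen. The key step is a rescaling that turns any roster without a bad equilibrium into a feasible solution of one linear program.

Under the assumptions of Section 2, our contributions are as follows.

1. We give a linear program whose value bounds the cost of every roster that meets its targets in all equilibria. For time-constant requirements, staggered shifts attain this value asymptotically, with an explicit error bound (Proposition 2).

2. We show that this value is at most $\ln(1/q)/(1-q)$ times the cost of planning for the best equilibrium, where $q$ is the attendance floor. The factor is tight, and the corresponding tight factor for block shifts in a single unit is $1/q$ (Proposition 3).

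3. We give examples in which overlap and unequal shift lengths are each essential. In particular, the Maxwell threshold for identical shifts is not within any constant factor of the optimum (Proposition 4).

4. We show that the same program governs large units with finitely many nurses and binomial-type attendance (Proposition 5).

Section 2 presents the model, Section 3 the results, and Section 4 their scope. All proofs are in the Appendix.

## 2. Self-Reinforcing Absenteeism: An Equilibrium Model

### 2.1. Units, Nurses and Rosters

We measure time in paid shifts. A hospital has finitely many units, and unit $u$ requires $R_u>0$ nurses on average. The work over a horizon of $T$ shifts is divided into finitely many *posts*, such as one unit during one hour. Post $j$ belongs to unit $u(j)$ and requires $m_j>0$ nurse-shifts, where $\sum_{j:u(j)=u}m_j=TR_u$.

There are finitely many classes of nurses. Class $k$ has a wage $w_k>0$ and a set of units in which it is qualified. Every unit $u$ has a qualified class, and $w^u$ denotes the lowest wage among such classes.

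A *roster* is a finite list of groups that together staff every post. Group $i$ has $y_i>0$ nurses of class $k(i)$. Its *tour* assigns a fraction $a_{ij}\ge0$ of a shift to each post $j$, with $\sum_j a_{ij}\le1$, and uses only units in which the class is qualified. Split shifts and floating are allowed. Each nurse is paid for a full shift even if her tour is shorter or she is absent, so the roster costs $\sum_i w_{k(i)}y_i$. Group sizes are real numbers until Section 3.4.

### 2.2. Workload and Attendance

If a fraction $x_i$ of group $i$ attends, the *coverage* of post $j$ is

$$n_j=\frac1{m_j}\sum_i y_ia_{ij}x_i .\tag{1}$$

The target is $n_j\ge1$. A nurse at the post works at expected intensity $g_{u(j)}(n_j)$, which we call the *stress* of the post.

**Assumption 1.** Each $g_u:(0,\infty)\to(0,\infty)$ is continuous and strictly decreasing, and $n\,g_u(n)$ is non-decreasing.

The last condition says that the total work done by the nurses present does not fall when more of them attend. For example, let the census $C$ be random, let $\tau(C)$ nurses be needed at census $C$, and let overtime fill a fraction $\phi\in[0,1)$ of any shortfall. The expected number of patients per nurse,

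$$g_u(n)=\mathbf E\left[\frac{C}{R_un+\phi\,(\tau(C)-R_un)^+}\right],$$

satisfies Assumption 1. Green et al. treat full replacement, the limiting case $\phi=1$. Without replacement, $g_u(n)$ is proportional to $1/n$.

A nurse attends if her privately known tolerance exceeds the total workload she anticipates. For class $k$ and workload $\ell$, this has probability $G_k(\ell)$.

**Assumption 2.** For some $q\in(0,1)$, each $G_k:[0,\infty)\to[q,1]$ is continuous and non-increasing.

An *equilibrium* is a vector $x$ such that

$$x_i=G_{k(i)}\Big(\sum_j a_{ij}\,g_{u(j)}(n_j)\Big)\quad\text{for all } i,\tag{2}$$

with $n_j$ given by (1). Every roster has a worst equilibrium, which minimizes the coverage of all posts at once (see the Appendix). We call a roster *safe* if $n_j\ge1$ for all $j$ in every equilibrium. Both assumptions hold throughout.

For examples we use the *basic unit*: one unit with $R=1$, one class with wage 1, and $g(n)=1/n$.

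## 3. Self-Reinforcing Absenteeism: Implications for Roster Design

Let $\bar s_u=g_u(1)$ and $\hat s_u=g_u(q)$ be the stress at the target and at coverage $q$. Let $S=\prod_u[\bar s_u,\hat s_u]$, let $r_u$ be the inverse of $g_u$, and let $\Gamma_k(\ell)=\int_0^\ell G_k$.

Let $\Delta_k$ be the set of vectors $a=(a_u)\ge0$ that have $\sum_u a_u\le1$ and vanish on the units where class $k$ is not qualified. Our decision variables are finite non-negative measures $\mu_k$ on $\Delta_k$. They count the class-$k$ nurses scheduled per shift according to the time they spend in each unit.

### 3.1. Benchmarks: Optimistic Planning and Non-Overlapping Shifts

An optimistic planner assumes that nurses expect the targets to be met, and pays

$$v_0=\min_\mu\Big\{\sum_k w_k\mu_k(\Delta_k)\ :\ \sum_k\int a_u\,G_k(a\cdot\bar s)\,\mu_k(da)\ge R_u\ \text{ for all }u\Big\}.\tag{3}$$

A roster is *non-overlapping* if each tour uses a single post. It is a *block* roster if, in addition, all tours have full length, as when everyone starts and ends a shift together. In the basic unit, the coverage supplied at stress $\sigma$ is

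$$A_\mu(\sigma)=\int a\,G(a\sigma)\,\mu(da).$$

**Proposition 1.** *a) The least cost of a roster that meets all targets in at least one equilibrium is $v_0T$.*

*b) In the basic unit, a non-overlapping roster is safe if and only if, at each post $j$, the measure $\mu=m_j^{-1}\sum_{i:a_{ij}>0}y_i\delta_{a_{ij}}$ satisfies*

$$A_\mu(\sigma)>1/\sigma\quad\text{for all }\sigma>1.\tag{4}$$

Thus the optimistic planner checks supply at one stress level, while a safe non-overlapping roster needs a surplus at every higher level. For the basic unit, $v_B$ and $v_N$ denote the infimum cost per shift of safe block rosters and of safe non-overlapping rosters, respectively.

### 3.2. Optimal Safe Rosters

Consider the linear program

$$
\begin{aligned}
v=\min_\mu\ &\sum_k w_k\,\mu_k(\Delta_k)\\
\text{s.t. }&\sum_k\int\big[\Gamma_k(a\cdot s)-\Gamma_k(a\cdot\bar s)\big]\mu_k(da)\ \ge\ \sum_uR_u\int_{\bar s_u}^{s_u}r_u(\sigma)\,d\sigma\quad\text{for all }s\in S.
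\end{aligned}\tag{5}
$$

It makes no reference to posts, start times or the horizon.

For positive integers $L$ and $T$, the *regular horizon* is a cycle of $TL$ periods of length $1/L$. It has one post for each unit and period, with requirement $R_u/L$. A *pattern* specifies a class and a run of at most $L$ consecutive periods, divided into at most one uninterrupted stay in each unit. A *staggered roster* starts the same mix of patterns in every period. A *seed shift* adds $R_u/q$ nurses of the cheapest qualified class to each unit $u$ for $L$ consecutive periods. It meets the targets in those periods whatever nurses anticipate.

Put $W=\sum_uw^uR_u$ and $\omega=\sum_uw^u/\min_kw_k$. The following is our main result.

**Proposition 2.** *a) For any division of the work into posts, every safe roster costs at least $vT$.*

*b) On the regular horizon with $L\ge2/q$, some staggered roster with one seed shift is safe and costs at most*

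$$\Big(1+\frac{5\omega}{qL}\Big)vT+\frac Wq .$$

*Hence the least cost per shift of a safe roster on the regular horizon tends to $v$ as $L,T\to\infty$.*

In the basic unit, the constraint in (5) reads

$$\int_1^sA_\mu(\sigma)\,d\sigma\ \ge\ \int_1^s\frac{d\sigma}\sigma=\ln s\quad\text{for all }s\in[1,1/q].\tag{6}$$

Comparison with (4) shows what overlap achieves: a surplus at low stress can now offset a deficit at high stress. A nurse begins her tour beside colleagues whose attendance is already assured, and ends it beside colleagues whose attendance is not. She responds to the total, and her own attendance in turn reassures those who start after her. One seed shift therefore suffices for a horizon of any length. Part a) shows that no other arrangement gains more.

The periods in part b) can also be read as zones of beds within one shift, because (1) is unchanged when all $m_j$ and $y_i$ are scaled together. Suppose that a single unit can be divided into arbitrarily many zones, each with stress function $g$. Overlapping patient assignments then approach the same cost per required nurse, even if the requirement varies from shift to shift.

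### 3.3. The Cost of Safety: Staggered vs. Block Shifts

Define

$$\lambda=\frac{\ln(1/q)}{1-q},\qquad P_L=\sum_{i=1}^L\frac1{L-i+iq}.$$

Then $P_1=1/q$, and $P_L$ is a Riemann sum that converges to $\lambda$.

**Proposition 3.** *a) In every instance, $v_0\le v\le\lambda v_0$.*

*b) If $\ell\,G_k(\ell)$ is non-decreasing for every $k$, then $v=v_0$.*

*c) In the basic unit, $v_B\le v_0/q$. For each $q$ there is a sequence of attendance functions along which $v/v_0\to\lambda$ and $v_B/v_0\to1/q$.*

*d) In the basic unit on the regular horizon with $T\ge2$, start $P_L/(L\,G(1))$ nurses on a full-length tour in every period, and add two consecutive seed shifts. This roster is safe for every $L\ge1$.*

Staggering thus reduces the worst-case cost of the cycle from linear to logarithmic in $1/q$. Part d) shows that much of the gain needs only a few start times, and no knowledge of $G$ beyond $G(1)$ and $q$. For $q=1/4$, the factor $P_L$ is $4$ for block shifts, $2.8$ with two start times per shift, and $1.98$ with hourly starts of 12-hour shifts. The limit is $\lambda\approx1.85$.

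Restricting $\mu$ in (6) to a point mass gives all nurses the same tour. The constraint is then the equal-area condition of the literature reviewed in Section 1, and we call the resulting value $v_1$ the Maxwell threshold.

**Proposition 4.** *Consider the basic unit.*

*a) There are attendance functions, indexed by $q\to0$, for which $v=v_0=1$, while $v_B\to\infty$ and $v_N\ge2-o(1)$.*

*b) A safe roster that gives all nurses the same workload in its worst equilibrium costs at least $v_1T$. For $q\le1/e$ and $\kappa=\ln(1/q)$, there is an attendance function for which*

$$\frac{v_1}{v}\ \ge\ \frac{\kappa}{4(2+\ln\kappa)}.$$

*This ratio is unbounded as $q\to0$, and two tour lengths suffice to obtain it.*

In part a), staggering makes safety asymptotically free, and light duties without overlap cannot do the same. In part b), nurses on short tours supply the surplus at low stress, while nurses on full tours supply the floor at high stress. This does not conflict with Pęski's theorem, whose agents are identical. The example is extreme, and its purpose is to show that the Maxwell threshold is not the limit of roster design.

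### 3.4. Individual Nurses and Binomial Attendance

We now return to the type of supply uncertainty used by Green et al. On the regular horizon, let unit $u$ require $MR_u$ nurses, where $M$ is a scale parameter. Each nurse $i$ is assigned at most $L$ posts, no two in the same period, and attends independently with probability $x_i$. Let $X_j$ be the number present at post $j$. In equilibrium,

$$x_i=G_{k(i)}\Big(\frac1L\sum_{j\text{ assigned to }i}\mathbf E\Big[g_{u(j)}\Big(\frac{X_j}{MR_{u(j)}}\Big)\,\Big|\,i\text{ attends}\Big]\Big).\tag{7}$$

A roster is safe if $\mathbf EX_j\ge MR_{u(j)}$ for all $j$ in every equilibrium. Let $V_M$ be the least cost of a safe roster.

**Proposition 5.** *Suppose that $L\ge2/q$ and $qM\min_uR_u\ge9$, and put $\eta=2/\sqrt{qM\min_uR_u}$. Then*

$$(1-\eta)\,v\ \le\ \frac{V_M}{MT}\ \le\ (1+\eta)\Big(1+\frac{5\omega}{qL}\Big)v+\frac W{qT}+\frac{c_L}M,$$

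*where $c_L$ depends only on $L$, the number of units, and the classes' wages.*

## 4. Discussion

When absenteeism feeds on itself, the number of nurses a hospital needs depends on how their shifts overlap. Program (5) gives the least achievable wage cost, and a simple repeating roster approaches it when requirements are constant.

Whether a particular unit is exposed to the cycle is an empirical question that we do not settle. Read as a function of the nurse-to-patient ratio, the logit model of Green et al. is $G(\ell)=1/(1+e^{-\alpha-b/\ell})$ with $b>0$. Its elasticity has magnitude $z/(1+e^{\alpha+z})$, where $z=b/\ell$. This is at most 1 whenever $\alpha\ge-2$, since $e^{z-2}\ge z-1$. Their estimate $\alpha=1.533$ therefore gives $v=v_0$ by Proposition 3b). Wang and Gupta (2014) found no significant staffing effect in their data. However, the estimate of Green et al. comes from a unit that replaced its absentees, and it says little about workloads far above normal. Our results matter when attendance becomes elastic at such workloads.

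The model has further limits. We minimize wages subject to coverage targets, so overtime affects workload but its cost is not counted. With strongly time-varying requirements, the lower bound still holds, but contiguous shifts alone need not attain it. Finally, safety propagates from the seed shift through a long chain of anticipations. A manager who doubts long chains can repeat the seed shift more often, at a cost of $W/q$ each time.

## Appendix

### Preliminaries

We write $G_i,\Gamma_i$ for $G_{k(i)},\Gamma_{k(i)}$, and $g_j,r_j,\bar s_j,\hat s_j$ for the quantities of unit $u(j)$. Given a roster and a vector $s\ge0$ indexed by posts, let

$$\ell_i(s)=\sum_ja_{ij}s_j,\qquad N_j(s)=\frac1{m_j}\sum_iy_ia_{ij}G_i(\ell_i(s)),\qquad H_j(s)=g_j(N_j(s)).$$

Equilibria correspond to fixed points of $H$, through $s_j=g_j(n_j)$ and $x_i=G_i(\ell_i(s))$. The map $H$ is continuous and order-preserving. Its range lies in a compact box, since every post is staffed and $q\le G_i\le1$.

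Iterating $H$ from the upper corner of the box gives a decreasing sequence, whose limit $s^*$ is a fixed point. A vector with $s\le H(s)$ lies below every iterate, so

$$s\le H(s)\ \Longrightarrow\ s\le s^*.\tag{A1}$$

Thus $s^*$ is the worst equilibrium, and the roster is safe if and only if $s_j^*\le\bar s_j$ for all $j$. Enlarging a group lowers $H$, so by (A1) it preserves safety.

Assumption 1 implies that

$$\sigma\,r_u(\sigma)\ \text{ is non-increasing in }\sigma.\tag{A2}$$

Both (3) and (5) are feasible: use $R_u/q$ full-length nurses in each unit, and note that $r_u\le1$ on $[\bar s_u,\hat s_u]$. Their minima are attained, by weak compactness of bounded sets of measures on $\Delta_k$. Finally, let $s$ differ from $\bar s$ only in coordinate $u$, divide the constraint in (5) by $s_u-\bar s_u$, and let $s_u\downarrow\bar s_u$. This shows that every solution of (5) is feasible for (3).

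### Proof of Proposition 1

a) Let $s$ be an equilibrium that meets the targets, so that $s_j\le\bar s_j$. Define

$$b_{iu}=\sum_{j:u(j)=u}a_{ij}\frac{s_j}{\bar s_u},\qquad\mu_k=\frac1T\sum_{i:k(i)=k}y_i\,\delta_{b_i}.\tag{A3}$$

Then $b_i\in\Delta_{k(i)}$ and $b_i\cdot\bar s=\ell_i(s)$, and the cost of $\mu$ is that of the roster divided by $T$. Since $n_j\ge1$, Assumption 1 gives

$$\sum_iy_ib_{iu}G_i(b_i\cdot\bar s)=\sum_{j:u(j)=u}m_j\frac{n_jg_u(n_j)}{g_u(1)}\ge TR_u .$$

So $\mu$ is feasible for (3), and the roster costs at least $v_0T$.

Conversely, (3) has a finitely supported optimum by Carathéodory's theorem. For each atom $a$ of mass $y$, schedule $Ty$ nurses who spend $a_{u(j)}m_j/(TR_{u(j)})$ at each post $j$. At the stress vector $(\bar s_j)$ every $N_j$ is at least 1. Iterating $H$ from this vector therefore gives a decreasing sequence, whose limit is an equilibrium that meets the targets.

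b) The posts do not interact. A post has an equilibrium with coverage $1/\sigma$ exactly when $A_\mu(\sigma)=1/\sigma$. The function $A_\mu$ is continuous and bounded below by a positive constant, so it exceeds $1/\sigma$ for large $\sigma$. Hence there is no root with $\sigma>1$ if and only if (4) holds. □

### Proof of Proposition 2

**a)** Fix a safe roster with worst equilibrium $s^*$. On the box $B=\prod_j[s_j^*,\hat s_j]$ define

$$\Psi(s)=\sum_iy_i\Gamma_i(\ell_i(s))-\sum_jm_j\int_{s_j^*}^{s_j}r_j(\sigma)\,d\sigma .$$

Then $\partial\Psi/\partial s_j=m_j\big(N_j(s)-r_j(s_j)\big)$.

We claim that $s^*$ minimizes $\Psi$ on $B$. Let $s^\circ$ be a minimizer.

- If $s_j^\circ>s_j^*$, then $\partial\Psi/\partial s_j\le0$ at $s^\circ$. Thus $N_j(s^\circ)\le r_j(s_j^\circ)$, that is, $H_j(s^\circ)\ge s_j^\circ$.
- If $s_j^\circ=s_j^*$, then $H_j(s^\circ)\ge H_j(s^*)=s_j^\circ$.

So $s^\circ\le H(s^\circ)$, and (A1) gives $s^\circ=s^*$.

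Now take any $s\in S$, and put $h_u=s_u/\bar s_u$. Multiply the stress of every post by the factor of its unit: $s_j'=h_{u(j)}s_j^*$. Since $s_j^*\le\bar s_j$, we have $s'\in B$. Define $b_i$ and $\mu$ by (A3), applied to $s^*$. Then $\ell_i(s^*)=b_i\cdot\bar s$ and $\ell_i(s')=b_i\cdot s$, so the inequality $\Psi(s')\ge\Psi(s^*)$ reads

$$\sum_iy_i\big[\Gamma_i(b_i\cdot s)-\Gamma_i(b_i\cdot\bar s)\big]\ \ge\ \sum_jm_j\int_{s_j^*}^{s_j'}r_j(\sigma)\,d\sigma .\tag{A4}$$

For a post $j$ of unit $u$, (A2) and $s_j^*\le\bar s_u$ give

$$\int_{s_j^*}^{s_j'}r_u=\int_1^{h_u}s_j^*\,r_u(ts_j^*)\,dt\ \ge\ \int_1^{h_u}\bar s_u\,r_u(t\bar s_u)\,dt=\int_{\bar s_u}^{s_u}r_u .$$

Substitute this into (A4), use $\sum_{j:u(j)=u}m_j=TR_u$, and divide by $T$. The result is the constraint of (5) at $s$. As $\mu$ does not depend on $s$, it is feasible, and the roster costs at least $vT$.

**b)** We write $\|\cdot\|$ for the $\ell^1$ norm.

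*Step 1: the roster.* Let $\mu$ be optimal for (5). Its total mass $Y$ satisfies $0<Y\le v/\min_kw_k$. Round every coordinate of each $a$ down to a multiple of $1/L$, obtaining $a'$. For $s\in S$,

$$\Gamma_k(a\cdot s)-\Gamma_k(a\cdot\bar s)=a\cdot(s-\bar s)\int_0^1G_k\big(a\cdot(\bar s+t(s-\bar s))\big)\,dt .$$

Replacing $a$ by $a'$ does not decrease the integral, which is at most 1, and lowers the factor in front by at most $\|s-\bar s\|/L$. So rounding lowers the left side of (5) by at most $Y\|s-\bar s\|/L$.

Next, add to each unit a mass $\beta=5Y/(qL)$ of full-length nurses of its cheapest qualified class. This raises the left side by at least $q\beta\|s-\bar s\|$.

We now have finitely many patterns $p$, with masses $y_p$ and vectors $a_p$, that satisfy

$$F(s):=\sum_py_p\big[\Gamma_p(a_p\cdot s)-\Gamma_p(a_p\cdot\bar s)\big]-\sum_uR_u\int_{\bar s_u}^{s_u}r_u\ \ge\ \Big(q\beta-\frac YL\Big)\|s-\bar s\|\tag{A5}$$

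for all $s\in S$. Because $\mu$ is feasible for (3), we also have

$$\sum_py_pa_{pu}\ge R_u-Y/L+\beta\ge R_u.\tag{A6}$$

In every period, start $y_p/L$ nurses on pattern $p$. They work in unit $u$ at a set $O_{pu}$ of $La_{pu}$ consecutive offsets from their start, where the sets $O_{pu}$ are disjoint and fill an initial segment of $\{0,\dots,L-1\}$. Place the seed shift on periods $-L+1,\dots,0$. The total cost is at most $T(v+\beta\sum_uw^u)+W/q$, which is within the stated bound.

*Step 2: a monotone bound on all equilibria.* For a non-negative array $z=(z_{u,t})$ with $t\in\mathbb Z$, the workloads and the coverage supplied by the staggered nurses are

$$\ell_{p,t}(z)=\frac1L\sum_u\sum_{o\in O_{pu}}z_{u,t+o},\qquad N_{u,t}(z)=\frac1{LR_u}\sum_py_p\sum_{o\in O_{pu}}G_p\big(\ell_{p,t-o}(z)\big).$$

By (A6), $N_{u,t}\ge q$. Define

$$(\mathcal Hz)_{u,t}=\begin{cases}\bar s_u,&t\le0,\\ \max\{\bar s_u,\ g_u(N_{u,t}(z))\},&t\ge1.\end{cases}$$

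This map is order-preserving and takes values in $S$ for each $t$. It maps arrays that are non-decreasing in $t$ to arrays of the same kind.

Let $z^0$ equal $\bar s$ for $t\le0$ and $\hat s$ for $t\ge1$, and let $z^{m+1}=\mathcal Hz^m$. Since $z^1\le z^0$, the iterates decrease to an array $z$ that is non-decreasing in $t$. Each $N_{u,t}$ is a continuous function of finitely many coordinates, so $z=\mathcal Hz$.

Let $s$ be the stress in any equilibrium of the roster, extended periodically to $t\in\mathbb Z$. We show by induction on $m$ that $s_{u,t}\le z^m_{u,t}$ for all $t>-L$. For $-L<t\le0$, the seed shift ensures this. For $t\ge1$ and $m=0$, it holds because coverage is at least $q$. For $t\ge1$, the function $N_{u,t}$ involves only periods later than $-L$, so the induction hypothesis gives

$$s_{u,t}\le g_u(N_{u,t}(s))\le g_u(N_{u,t}(z^m))\le z^{m+1}_{u,t}.$$

It therefore suffices to prove that $\zeta=\lim_{t\to\infty}z_{\cdot,t}$ equals $\bar s$.

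*Step 3: the front cannot stall.* Let $D_{u,t}=z_{u,t}-z_{u,t-1}\ge0$. If $D_{u,t}>0$, then $t\ge1$ and $z_{u,t}>\bar s_u$, so $N_{u,t}(z)=r_u(z_{u,t})$. Since $r_u$ is decreasing,

$$\sum_{u,t}R_uD_{u,t}N_{u,t}(z)=\sum_{u,t}R_uD_{u,t}\,r_u(z_{u,t})\le\sum_uR_u\int_{\bar s_u}^{\zeta_u}r_u .\tag{A7}$$

Write $\ell_{p,t}=\ell_{p,t}(z)$. Rearranging the non-negative terms on the left gives

$$\sum_{u,t}R_uD_{u,t}N_{u,t}(z)=\sum_py_p\sum_tG_p(\ell_{p,t})\,(\ell_{p,t}-\ell_{p,t-1}).\tag{A8}$$

As $t$ runs over $\mathbb Z$, $\ell_{p,t}$ rises from $a_p\cdot\bar s$ to $a_p\cdot\zeta$, in steps of at most

$$\epsilon_p=\frac1L\sum_{u:a_{pu}>0}(\zeta_u-\bar s_u).$$

Since $G_p$ is non-increasing,

$$\Gamma_p(\ell_{p,t})-\Gamma_p(\ell_{p,t-1})\le G_p(\ell_{p,t})(\ell_{p,t}-\ell_{p,t-1})+\epsilon_p\big[G_p(\ell_{p,t-1})-G_p(\ell_{p,t})\big].$$

The terms in square brackets sum over $t$ to at most 1. Summing over $t$ and $p$, and using (A7) and (A8), we obtain

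$$F(\zeta)\le\sum_py_p\epsilon_p\le\frac{Y+\beta}L\,\|\zeta-\bar s\| .$$

The last step uses the fact that each added pattern involves only one unit. Together with (A5), this gives

$$\Big(q\beta-\frac\beta L-\frac{2Y}L\Big)\|\zeta-\bar s\|\le0 .$$

Because $L\ge2/q$, the first factor is at least $q\beta/2-2Y/L=Y/(2L)>0$. Hence $\zeta=\bar s$, and the roster is safe. □

### Proof of Proposition 3

Note that $\lambda\ge1$. We first show that

$$I(h):=\min(h,\lambda)-1+q(h-\lambda)^+\ \ge\ \ln h\quad\text{for all }h\ge1.\tag{A9}$$

For $h\le\lambda$ this is $h-1\ge\ln h$. For $h>\lambda$, the convex function $\lambda-1+q(h-\lambda)-\ln h$ has its minimum over $(0,\infty)$ at $h=1/q$, where it equals $\lambda(1-q)-\ln(1/q)=0$.

a) The inequality $v_0\le v$ follows from the Preliminaries. Let $\mu$ be optimal for (3). Replace each $a$ by $a/\lambda$ and multiply all masses by $\lambda$, so that the cost becomes $\lambda v_0$.

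Fix $s\in S$ and $a\ne0$, and put $\ell=a\cdot\bar s$ and $h=a\cdot s/\ell$. We have $G_k(t\ell/\lambda)\ge G_k(\ell)$ for $t\le\lambda$, and $G_k(t\ell/\lambda)\ge qG_k(\ell)$ for all $t$. So, by (A9),

$$\lambda\big[\Gamma_k(h\ell/\lambda)-\Gamma_k(\ell/\lambda)\big]=\ell\int_1^hG_k(t\ell/\lambda)\,dt\ \ge\ \ell\,G_k(\ell)\,I(h)\ \ge\ \ell\,G_k(\ell)\ln h .\tag{A10}$$

Concavity of the logarithm gives $\ell\ln h\ge\sum_ua_u\bar s_u\ln(s_u/\bar s_u)$. Integrating against $\mu$ and using (3), we find that the left side of (5) is at least $\sum_uR_u\bar s_u\ln(s_u/\bar s_u)$. This is at least the right side, because (A2) gives $r_u(\sigma)\le\bar s_u/\sigma$ for $\sigma\ge\bar s_u$.

b) If $\ell G_k(\ell)$ is non-decreasing, then $\Gamma_k(h\ell)-\Gamma_k(\ell)\ge\ell G_k(\ell)\ln h$. Using this in place of (A10), the same argument shows that $\mu$ itself is feasible for (5).

c) A block roster with $1/q$ nurses per shift is safe, and $v_0\ge1$. So $v_B\le v_0/q$.

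For $\varepsilon>0$, let $G$ equal 1 on $[0,1]$, fall linearly to $q$ on $[1,1+\varepsilon]$, and equal $q$ thereafter. Then $v_0=1$. Condition (4) at $\sigma=1+\varepsilon$ gives $v_B\ge1/(q(1+\varepsilon))$. For $a\in[0,1]$,

$$\Gamma(a/q)-\Gamma(a)\le q\Big(\frac aq-a\Big)+(1-q)(1-a)+\varepsilon=1-q+\varepsilon .$$

So (6) at $s=1/q$ gives $v\ge\ln(1/q)/(1-q+\varepsilon)$. Now let $\varepsilon\to0$.

d) Fix an equilibrium, extend it periodically, and let the seed shifts cover periods $1,\dots,2L$. Nurses who start in periods $1,\dots,L$ have workload at most 1, so they attend with probability at least $G(1)$.

Suppose that the same holds for all start times from 1 to $t-1$, where $t>L$. In period $t+i-1$, for $1\le i\le L$, exactly $L-i$ of the $L$ staggered groups on duty started before $t$. The other $i$ groups attend with probability at least $q\ge qG(1)$. Coverage in that period is therefore at least $P_L(L-i+iq)/L$. The group starting at $t$ has workload at most

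$$\frac1L\sum_{i=1}^L\frac{L}{P_L(L-i+iq)}=1 .$$

By induction, every staggered group attends with probability at least $G(1)$. Coverage is then at least $P_L\ge1$ in every period. □

### Proof of Proposition 4

a) Take $q$ small enough that $\lambda+1<1/q$. Let $G$ equal 1 on $[0,\lambda]$, fall linearly to $q$ on $[\lambda,\lambda+1]$, and equal $q$ thereafter. Then $v_0=1$. By (A9), $\mu=\delta_1$ satisfies (6), so $v=1$. Condition (4) at $\sigma=\lambda+1$ gives $v_B\ge1/(q(\lambda+1))\to\infty$.

Now let $\mu$ have total mass $Y$ and satisfy (4). Then $\int a\,d\mu\ge A_\mu(1)\ge1$. Since $G(\ell)\le q+\mathbf 1\{\ell\le\lambda+1\}$,

$$\int_{\lambda+1}^{1/q}aG(a\sigma)\,d\sigma\le a+(\lambda+1)(1-a)=\lambda+1-\lambda a .$$

Integrating (4) over $[\lambda+1,1/q]$ therefore gives

$$(\lambda+1)Y-\lambda\ \ge\ \ln(1/q)-\ln(\lambda+1).$$

As $q\to0$, we have $\lambda\to\infty$ and $\ln(1/q)/\lambda\to1$. Hence $Y\ge2-o(1)$.

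b) In the basic unit, (A3) gives $b_i=\ell_i(s^*)$. If these workloads are equal, the feasible measure constructed in the proof of Proposition 2a) is a point mass. This proves the first claim.

Put $\theta=q\kappa$. Let $G$ equal 1 on $[0,\theta]$, fall linearly to $q$ on $[\theta,2\theta]$, and equal $q$ thereafter. Suppose that $y\delta_a$ satisfies (6).

- If $a\ge2\theta$, then $yaq=A_\mu(1)\ge1$, so $y\ge1/q$.
- If $a<2\theta$, then $\Gamma(a/q)-\Gamma(a)\le2\theta+a\le4\theta$. So (6) at $s=1/q$ gives $y\ge\kappa/(4\theta)=1/(4q)$.

Thus $v_1\ge1/(4q)$.

Now take $a=\theta/(1+\ln\kappa)$ and $\mu=a^{-1}\delta_a+\theta^{-1}\delta_1$. The first atom gives $A_\mu\ge1$ on $[1,1+\ln\kappa]$. Hence, for $s\le\kappa$,

$$\int_1^sA_\mu\ge\min(s-1,\ln\kappa)\ge\ln s .$$

The second atom gives $A_\mu(\sigma)\ge1/\kappa\ge1/\sigma$ for $\sigma\ge\kappa$, which extends the inequality to all larger $s$. So $\mu$ is feasible, and $v\le(2+\ln\kappa)/(q\kappa)$. □

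### Proof of Proposition 5

*Step 1: rescaling workloads.* For $c>0$, let $v^c$ be the value of (5) when each $G_k$ is replaced by $G_k^c(\ell)=G_k(c\ell)$. These functions satisfy Assumption 2, and their integrals are $\Gamma_k(c\ell)/c$.

If $c\ge1$, replacing $a$ by $a/c$ and multiplying masses by $c$ turns a solution for $G$ into one for $G^c$. If $c\le1$, replacing $a$ by $ca$ and dividing masses by $c$ turns a solution for $G^c$ into one for $G$. Hence

$$v^{1+\eta}\le(1+\eta)v,\qquad v^{1-\eta}\ge(1-\eta)v.\tag{A11}$$

*Step 2: comparing the two models.* View each nurse as a group of size $1/M$ with $a_{ij}=1/L$ at her posts. Then (1) gives $n_j=\mathbf EX_j/(MR_{u(j)})$.

Suppose that at least $MR_{u(j)}$ nurses are scheduled at each post $j$, and that all $x_i\ge q$. Fix a nurse $i$ at post $j$. Put $\nu=\mathbf EX_j\ge qMR_{u(j)}\ge9$, and let $Z$ have the law of $X_j$ given that $i$ attends. By Assumption 1,

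$$\min(1,\nu/Z)\ \le\ \frac{g_j\big(Z/(MR_{u(j)})\big)}{g_j(n_j)}\ \le\ \max(1,\nu/Z).\tag{A12}$$

Since $0\le\mathbf EZ-\nu\le1$ and $\operatorname{Var}Z\le\nu$,

$$\mathbf E(1-\nu/Z)^+\le\frac{\mathbf E(Z-\nu)^+}{\nu}\le\frac{1+\sqrt\nu}{\nu}.$$

Also, $Z-1$ is a sum of independent Bernoulli variables with mean at least $\nu-1$, so

$$\mathbf E[1/Z]=\int_0^1\mathbf E\,t^{Z-1}\,dt\le\int_0^1e^{-(\nu-1)(1-t)}\,dt\le\frac1{\nu-1}.$$

We have $\min(1,t)=1-(1-t)^+$ and $\max(1,t)=t+(1-t)^+$. The expectation of the ratio in (A12) therefore differs from 1 by at most

$$\frac1{\nu-1}+\frac1\nu+\frac1{\sqrt\nu}\le\frac2{\sqrt\nu}\le\eta .$$

Let $f(x)$ be the right side of (7), and let $f^c(x)$ be the right side of (2) with $G^c$ in place of $G$. We have shown that

$$f^{1+\eta}\le f\le f^{1-\eta}\quad\text{on the cube }\{x:q\le x_i\le1\}.$$

All three maps are continuous, order-preserving self-maps of the cube. Iterating from its lower corner shows that their least fixed points are ordered in the same way.

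*Step 3: the bounds.* A safe finite roster schedules at least $MR_{u(j)}$ nurses at each post. By Step 2, it is safe in the model of Section 2 with attendance functions $G^{1-\eta}$. Proposition 2a) and (A11) give the lower bound.

For the upper bound, take the roster of Proposition 2b) for $G^{1+\eta}$, and round each group size up to a multiple of $1/M$. The roster remains safe for $G^{1+\eta}$, so it schedules enough nurses at each post for Step 2 to apply. It is therefore safe in the finite model. Rounding adds at most one nurse for each pattern and period, and one for each unit in the seed shift. This costs at most $c_LT$, and (A11) completes the proof. □
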